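# Nonparametric Estimation of the Diffusion Function under a Distributional Drift: Discontinuous Potentials and Minimax Rates on the Besov Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nondegenerate scalar diffusion is observed at $n$ equispaced times in a fixed interval. Its diffusion function $\sigma^2$ is Hölder of order $\beta>1/2$. Its drift is a distribution, obtained by differentiating a locally bounded potential that may be discontinuous. We construct a kernel estimator of $\sigma^2(x)$ that keeps the classical mixed normal limit at visited Lebesgue points of the potential, under bandwidth restrictions and a mean-square oscillation condition. For uniformly bounded potentials of smoothness $\alpha\in(0,1]$ in $L^r$, $1\le r<\infty$, we show that the minimax exponent at a visited point is
$$\min\Big\{\frac{\beta}{2\beta+1},\ \frac{4\alpha\beta}{4\alpha\beta+2\alpha+\beta+2/r},\ \frac{9\alpha\beta}{6\alpha\beta+3\alpha+2\beta+6/r},\ \frac{\alpha r\beta}{\beta+1}\Big\}.$$
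All four regimes occur. In the first three the rate is found up to constants, except for a logarithmic gap on one boundary. In the interior of the fourth, the rate carries a further factor $\exp(-\Theta(\sqrt{\log n}))$.

## 1. INTRODUCTION

This paper has two aims. The first is to extend the limit theorem of Jiang and Knight (1997, Theorem 1) for the diffusion function to drifts that are not functions. The second is to find the best possible rate of estimation when the drift is too irregular for the classical rate to survive.

Much of the appeal of high-frequency volatility estimation is that the drift need not be modeled. The usual reason is that the drift contributes a term of order $\Delta$ to an increment of order $\sqrt\Delta$. This reason is lost when the process meets partially reflecting barriers or moves in a rough potential. Such processes are well defined (Le Gall, 1984; Brox, 1986; Flandoli, Russo, and Wolf, 2003), although they need not be semimartingales.

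Florens-Zmirou (1993) introduced local averages of squared increments and found their mixed normal limit. Jiang and Knight (1997) treated general kernels, assuming a twice differentiable drift, a three times differentiable $\sigma$, and a bandwidth with $nh\to\infty$ and $nh^3\to0$. Jacod (2000) and Hoffmann (2001) obtained the optimal rates for smooth coefficients, and Bandi and Phillips (2003) covered recurrent processes over long spans. Chorowski (2018) allowed a bounded measurable drift, and Lejay and Pigato (2018) a piecewise constant $\sigma$. In all this work the drift is a function. For periodic multiscale potentials, Pavliotis and Stuart (2007) showed that squared increments at coarse spacing estimate the homogenized diffusivity, which is smaller than $\sigma^2$.

We remove this homogenization effect by means of the fine structure of the empirical occupation measure. A simple version of the correction restores the classical limit law above an explicit smoothness threshold. Below the threshold no estimator has the classical rate. The difficulty then depends on the integrability index $r$ as well as on the smoothness, and it is governed by pairs, by triples, or by clusters of about $\sqrt{\log n}$ nearly coincident observations. We know of no published limit theorem or minimax rate for these classes of drifts.

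Section 2 sets out the model. Section 3 gives the estimators and the theorems, Section 4 applies them to particular specifications, and Section 5 concludes. Proofs are in the Appendix.

## 2. THE MODEL: A DIFFUSION IN AN IRREGULAR POTENTIAL

Write $a=\sigma^2$. For the equation $dX_t=\mu(X_t)dt+\sigma(X_t)dW_t$, put $p=a^{-1}\exp\int 2\mu/a$. The drift and the generator are then
$$\mu=\frac{(ap)'}{2p},\qquad \mathcal Lf=\frac1{2p}(apf')'. \tag{1}$$
The first identity is equation (7) of Jiang and Knight (1997). We take $(a,p)$ as the primitives and call $\log p$ the potential. We do not require $p$ to be integrable or continuous.

Let $s$ be a scale function, with $s'=1/(ap)$. The process is $X=s^{-1}(Y)$, where $Y$ is the weak solution, unique in law, of
$$dY_t=dW_t/(\sigma p)(X_t). \tag{2}$$
The initial law is arbitrary and the observation interval is $[0,1]$. Fix a state $x$. We use the following conditions.

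**A1.** The functions $a$ and $p$ are measurable on an open interval containing $x$. They are bounded and bounded away from zero on its compact subsets, and $X$ does not reach its ends in finite time.

**A2.** Near $x$, $a$ is Hölder of order $\beta>1/2$. That is, its derivative of order $\lceil\beta\rceil-1$ is Hölder with exponent $\beta-\lceil\beta\rceil+1$.

**A3.** The kernel $K$ is Lipschitz and vanishes outside $[-1,1]$. It satisfies $\int K=1$ and $\int t^kK(t)dt=0$ for integers $1\le k<\beta$. The bandwidth satisfies $n^{-1/2+\epsilon}\le h\le n^{-\epsilon}$ for some $\epsilon>0$.

For uniform statements, fix $M\ge2$, $\beta>1/2$, $0<\alpha\le1$, and $1\le r<\infty$.

**A4.** The state space is $\mathbb R$ and $M^{-1}\le a,p\le M$. On $[x-1,x+1]$, the derivatives of $a$ of order less than $\beta$ and the Hölder constant in A2 are bounded by $M$. Moreover,
$$\Big(\int_{x-1}^{x+1}|p(y+t)-p(y)|^rdy\Big)^{1/r}\le M|t|^\alpha,\qquad |t|\le1. \tag{3}$$

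For $\alpha<1$, (3) describes a ball in the Besov space $B^\alpha_{r,\infty}$. It permits jumps when $\alpha r\le1$. The case $\alpha=r=1$ is bounded variation, for which the drift is a signed measure.

Let $\ell(y)$ be the semimartingale local time of $Y$ at level $s(y)$ and time 1. It is continuous in $y$, and $L=p\ell$ is the occupation density of $X$. Let $\mathcal V$ be the event that $X$ visits $x$ by time 1.

## 3. ESTIMATION FROM DISCRETE OBSERVATIONS

We observe $\xi_i=X_{i\Delta}$ for $0\le i\le n$, where $\Delta=1/n$. For a function $\varphi$, write $\nabla_i\varphi=\varphi(\xi_i)-\varphi(\xi_{i-1})$. Put $K_h=h^{-1}K(\cdot/h)$.

The construction is motivated by a formal calculation. If $G'=K_h(\cdot-x)$ and $F'=1/L$, the covariation of $G(X)$ and $F(X)$ is
$$\int G'F'aL=\int K_h(y-x)a(y)\,dy.$$
Since $dF=(a/\ell)\,ds$, the function $F$ is locally close to a multiple of the scale function, and so it removes the drift. We therefore estimate $F$ on a grid much finer than $\sqrt\Delta$ and compute a realized covariation.

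### 3.1. An Estimator of $\sigma^2(x)$ with a Mixed Normal Limit

Let $\nu$ be the power of two in $[\log^4n,2\log^4n)$. Put $b=\nu/n$ and $J=\lceil2h/b\rceil$. For $-J\le j<J$, define
$$B_j=[x+jb,x+(j+1)b),\qquad z_j=x+(j+1)b,\qquad H_j=1_{[z_j,\infty)}.$$
Let $N_j$ be the number of $\xi_1,\dots,\xi_n$ in the cell $B_j$, and let $G=\sum_jH_j\int_{B_j}K_h(y-x)dy$. The estimator is
$$\hat a=\sum_jA_j,\qquad A_j=\frac{nb^2V_j}{N_j+1},\qquad V_j=\sum_{i=1}^n\nabla_iG\,\nabla_iH_j. \tag{4}$$
The relevant oscillation of $p$ is
$$\varpi_n=\sup_{|t|\le b}\frac1h\int_{x-3h}^{x+3h}|p(y+t)-p(y)|^2dy.$$

**THEOREM 1.** *Assume A1–A3. Let $x$ be a Lebesgue point of $p$ with $P(\mathcal V)>0$. If $nh^{2\beta+1}\to0$ and $\sqrt{nh}\,\varpi_n\to0$, then, conditionally on $\mathcal V$ and stably with respect to the path of $X$,*
$$\sqrt{nh}\Big(\frac{\hat a}{\sigma^2(x)}-1\Big)\Longrightarrow\Big(\frac{2\int K^2}{L(x)}\Big)^{1/2}Z,$$
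*where $Z$ is standard normal and independent of $X$. The statistic $n^{-1}\sum_iK_h(\xi_i-x)$ is consistent for $L(x)$.*

*Remark 1.1.* If $p$ has bounded variation near $x$, then $\varpi_n=O(b/h)$, and the oscillation condition holds for every bandwidth in A3. Theorem 1 thus covers every model in Jiang and Knight (1997, Theorem 1), with the same limit law.¹ Their smoothness assumption permits $\beta=3$, so a suitable kernel relaxes $nh^3\to0$ to $nh^7\to0$.

*Remark 1.2.* The estimator differs from theirs. Condition A3 also excludes kernels of unbounded support and bandwidths near or below $n^{-1/2}$. Such bandwidths are too small to be rate optimal when $\beta>1/2$.

### 3.2. A Rate-Optimal Estimator of $\sigma^2(x)$

For integers $k\ge1$, define
$$\gamma_k=\frac{k^2\alpha\beta}{k\alpha(2\beta+1)+(k-1)(\beta+k/r)},\qquad \gamma_*=\min(\gamma_1,\gamma_2,\gamma_3),\qquad\gamma_\infty=\frac{\alpha r\beta}{\beta+1}.$$
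In particular, $\gamma_1=\beta/(2\beta+1)$ is the classical exponent.

The estimator (4) ignores the variation of $p$ inside a cell. The missing factor is
$$\Theta_j=b^{-2}\int_{B_j}p\int_{B_j}\frac1p=\int_0^1\frac1{f_j},$$
where $f_j$ is the restriction of $p$ to $B_j$, rescaled to a probability density on $[0,1)$. We estimate $\Theta_j$ from the rescaled positions $t_1,\dots,t_{N_j}$ of the observations in $B_j$.

For $l\ge0$, let $\pi_l(t,t')$ equal $2^l\nu$ if $t$ and $t'$ lie in the same dyadic interval of length $2^{-l}/\nu$, and zero otherwise. Put $\pi_{-1}=1$ and $e_l=\pi_l-\pi_{l-1}$. For kernels $e^1,\dots,e^k$, let $\mathcal U[e^1,\dots,e^k]$ be the average of $\int_0^1\prod_{v=1}^ke^v(t,t_{i_v})dt$ over distinct $i_1,\dots,i_k$. It is zero if $N_j<k$.

Given a target accuracy $\delta\ge n^{-\gamma_1}$, take $h=\delta^{1/\beta}$ and define $\zeta_k$ by $2^{(k-1)\zeta_k}=nh\delta^2$. For $\mathbf l\in\{0,1,\dots\}^k$, write $\bar l=\max_vl_v$ and $g(\mathbf l)=\sum_v(\bar l-l_v)$. For $2\le k<r$, set
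$$T_k=\sum_{\mathbf l}\mathcal U[e_{l_1},\dots,e_{l_k}]. \tag{5}$$
The sum runs over the finitely many $\mathbf l$ whose maximum is attained at least twice and satisfies $\bar l\le\zeta_k+g(\mathbf l)/(k-\frac12)$.

Let $k_0=\max(2,\lceil r\rceil)$. If $\min(\gamma_*,\gamma_\infty)<\gamma_1$, take $\kappa=\lfloor c_1\sqrt{\log n}\rfloor$ with a small constant $c_1>0$. Otherwise take $\kappa=0$. Obtain $T_\infty$ from the polynomial
$$P_\kappa(u)=(-u)^{k_0}M^{-2}\sum_{0\le i<\kappa}\{1-M^{-2}(1+u)\}^i \tag{6}$$
by replacing each power $u^k$ with the $k$-fold statistic $\mathcal U[\pi_\kappa-1,\dots,\pi_\kappa-1]$. The estimator is
$$\hat a^*=\sum_jA_j\hat\Theta_j,\qquad\hat\Theta_j=1+\sum_{2\le k<r}(-1)^kT_k+T_\infty. \tag{7}$$

For an estimator $\check a_n$, let $\mathcal R(\check a_n,t)$ be the supremum of $P(\mathcal V\cap\{|\check a_n-\sigma^2(x)|\ge t\})$ over all models satisfying A4 and all initial laws. We say that $\check a_n$ *attains* $\delta_n$ if $\lim_{C\to\infty}\limsup_n\mathcal R(\check a_n,C\delta_n)=0$. We call $\delta_n$ a *lower bound* if $\liminf_n\inf_{\check a_n}\mathcal R(\check a_n,c\delta_n)>0$ for some $c>0$.

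**THEOREM 2.** *Consider the class A4, and let $K$ be as in A3.*

(i) *If $\gamma_*<\gamma_\infty$, or if $\gamma_*=\gamma_\infty<\gamma_1$, then $n^{-\gamma_*}$ is attained and is a lower bound.*

(ii) *If $\gamma_\infty<\gamma_*$, there are constants $0<c<C$ such that $n^{-\gamma_\infty}e^{-c\sqrt{\log n}}$ is attained and $n^{-\gamma_\infty}e^{-C\sqrt{\log n}}$ is a lower bound.*

(iii) *If $\gamma_*=\gamma_\infty=\gamma_1$, then $(\log^4n/n)^{\gamma_1}$ is attained and $n^{-\gamma_1}$ is a lower bound.*

*In each case the estimator is $\hat a^*$, with $\delta$ equal to the rate attained.*

**COROLLARY.** *Assume A4, and put*
$$\alpha_0=\frac1{2\beta+1}\Big(\frac\beta{\min(r,2)}+\frac1r\Big).$$
*If $\alpha>\alpha_0$, the oscillation condition of Theorem 1 holds whenever $h=n^{-1/(2\beta+1)+o(1)}$, and $\hat a$ with $h=n^{-1/(2\beta+1)}$ attains the classical rate. If $\alpha<\alpha_0$, every estimator misses that rate by a power of $n$.*

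*Remark 2.1.* The exponent $\gamma_k$ comes from two potentials that can be told apart only when $k$ observations fall in one very short interval. The exponent $\gamma_\infty$ comes from large oscillations on a sparse set. These can be hidden from all clusters of fewer than about $\sqrt{\log n}$ observations.

*Remark 2.2.* The within-cell step draws on the estimation of integral functionals of a density (Bickel and Ritov, 1988; Birgé and Massart, 1995). The truncated Haar expansion follows Kerkyacharian and Picard (1996) and Robins et al. (2008). Polynomial approximation and moment matching of growing order follow Lepski, Nemirovski, and Spokoiny (1999). Randomly shifted signals with matching moments appear in Bandeira, Niles-Weed, and Rigollet (2020). As $r\to\infty$, $\gamma_2$ tends to the exponent found by Shen et al. (2020) for variance functions in random design regression.

## 4. APPLICATION TO PARTICULAR SPECIFICATIONS

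Consider a short-rate model on $(0,\infty)$ with smooth coefficients, $\sigma>0$, and inaccessible boundaries. Adding finitely many partially reflecting levels multiplies $p$ by a positive step function. By Remark 1.1, Theorem 1 gives confidence intervals for $\sigma^2(x)$ at every other visited level, without knowledge of the barriers. It also covers the Brownian potential of Brox (1986), for which $\varpi_n=O(b^{2\alpha})$ for every $\alpha<1/2$.

Table 1 evaluates Theorem 2 in cases that exhibit all four regimes. Its third and fourth rows differ only in $r$, and their exponents differ by a factor of more than two.

TABLE 1. Minimax rates for selected classes

| $\beta$ | $\alpha$ | $r$ | Decisive exponent | Rate |
|---|---|---|---|---|
| 1 | 1 | 1 | $\gamma_1$ | $n^{-1/3}$ |
| 1 | 2/5 | 2 | $\gamma_1$ | $n^{-1/3}$ |
| 1 | 1/10 | 10 | $\gamma_2$ | $n^{-2/9}$ |
| 1 | 1/10 | 2 | $\gamma_\infty$ | $n^{-1/10}e^{-\Theta(\sqrt{\log n})}$ |
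| 3/5 | 1/200 | 8 | $\gamma_3$ | $n^{-9/661}$ |

## 5. CONCLUSION

On the classes A4, the drift has no effect on the rate for $\sigma^2(x)$ when $\alpha>\alpha_0$, and the classical limit law is then available at Lebesgue points. When $\alpha<\alpha_0$, the drift slows the rate by the amount given in Theorem 2. The estimator (7) uses $\alpha$, $r$, $\beta$, and $M$. Adaptation, the constant in the exponential factor, the logarithmic gap in part (iii), and the range $\beta\le1/2$ are not settled here.

## NOTES

1. The statement printed in Jiang and Knight (1997) omits the factor $2\int K^2$. This factor equals one for the uniform kernel of Florens-Zmirou (1993).

## APPENDIX: PROOFS OF THE THEOREMS AND THE COROLLARY

### A.1. Proof of Theorem 1

We prove four lemmas and then two propositions about the infeasible estimator $\tilde a=\sum_jA_j\Theta_j$.

Take $x=0$. Until the last step, assume $M^{-1}\le a,p\le M$ on $\mathbb R$. Constants do not depend on $n$, on the initial law, or on the particular model. Write $\|\cdot\|$ for the $L^2(P)$ norm, and put
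$$d=\sqrt\Delta,\qquad D=\bigcup_jB_j,\qquad\nabla=\nabla_1,\qquad\nabla X=\xi_1-\xi_0,\qquad E_m=\int E_u[\,\cdot\,]\,p(u)du.$$
Let $\chi(t)=Ce^{-t^2/C}$, where $C$ may grow from line to line. Set $g_t(y)=t^{-1/2}\chi(y/\sqrt t)$ and $\chi_j(u)=\chi((u-z_j)/d)$. The symbol $\partial$ denotes differentiation with respect to $s(u)$.

In the coordinate $z=\int p$, the generator is the uniformly elliptic operator $\frac12\partial_z(ap^2\partial_z)$. Hence $X$ has a transition density $q_t(u,v)p(v)$, with $q$ continuous, positive, and symmetric. The upper bound of Aronson (1967) and the Harnack inequality of Moser (1964) give
$$q_t(u,v)\le g_t(u-v),\qquad q_{t'}(u,v)\lesssim q_t(u,v)\quad(t/2\le t'\le t). \tag{A.1}$$
In particular, for $\varphi\ge0$,
$$\sum_{i=1}^nE\varphi(\xi_i)\lesssim n\int\varphi,\qquad E\int_0^1\varphi(X_t)dt\lesssim\int\varphi. \tag{A.2}$$

**LEMMA 1.** *For $i,j\in\{0,1\}$ and $0<t\le1$:*

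(a) $|\partial^j\partial_t^iq_t(u,v)|\le t^{-i-j/2}g_t(u-v)$ *and* $(\partial\sqrt{q_t(u,v)})^2\le t^{-1}g_t(u-v)$;

(b) $|\partial^j\partial_t^iq_t(u,v)|\lesssim(t^{-1/2}\log n)^{2i+j}\{q_t(u,v)+n^{-3}g_t(u-v)\}$.

*Proof.* By the spectral theorem and (A.1), $\varphi(z)=\sqrt t\,q_{tz}(u,v)$ is holomorphic and bounded on $\operatorname{Re}z>1/4$, and $0\le\varphi\lesssim\varphi(1)$ on $[1/2,1]$. For each integer $k\ge1$, its Chebyshev expansion of degree $k$ has error $O(e^{-ck})$ on a fixed complex neighborhood of $[1/2,1]$. Markov's inequality for polynomials and Cauchy's estimate give
$$|\partial_t^iq_t|\lesssim\lambda^{2i}Q\quad(i\le2),\qquad\text{where }\lambda=k/\sqrt t,\quad Q=q_t+e^{-ck}t^{-1/2}.$$

We also have $\partial^2\partial_t^iq=2ap^2\partial_t^{i+1}q$ almost everywhere. Thus $w=\partial Q/Q$ satisfies $\partial w\le C\lambda^2-w^2$ on the whole line. It follows that $|w|\lesssim\lambda$, since otherwise $w$ would explode at a finite point. So $Q$ varies by a bounded factor on intervals of length $1/\lambda$. Interpolating between $\partial_tq$ and $\partial^2\partial_tq$ on such an interval gives $|\partial\partial_tq|\lesssim\lambda^3Q$. Altogether, $|\partial^j\partial_t^iq|\lesssim\lambda^{2i+j}Q$.

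Taking $k=\lceil1+(u-v)^2/t\rceil$ gives the first bound in (a). Taking the least $k$ with $e^{-ck}\le\sqrt t\,q_t$ gives $(\partial q_t)^2/q_t\lesssim t^{-3/2}(\sqrt t\,q_t)^{1/2}$, and hence the second. For (b), take $k\asymp\log n$ with $e^{-ck}\le n^{-6}$, and combine the result with (a) through $\min(y,y')\le\sqrt{yy'}$. ∎

**LEMMA 2.** *Let $\Psi_i$ be $\mathcal F_{i\Delta}$-measurable. Suppose that, given $\mathcal F_{(i-1)\Delta}$, it has mean $\psi(\xi_{i-1})$ and second moment at most $v(\xi_{i-1})$, with $\psi$ integrable. Put $\Gamma(u)=n\int_{-\infty}^u\psi p$. Then, for $k\le n$,*
$$\Big\|\sum_{i\le k}\psi(\xi_{i-1})-n\int_0^{k\Delta}\psi(X_t)dt\Big\|^2\lesssim\sup\psi^2+n\int\psi^2, \tag{A.3}$$
$$\Big\|\sum_{i\le n}\Psi_i\Big\|^2\lesssim\sup v+n\int v+\int\Gamma^2. \tag{A.4}$$

*Proof.* For (A.3) we use a spectral argument, as in Altmeyer and Chorowski (2018). Let $\epsilon_i$ be the error on step $i$, and put $\phi(z)=(1-e^{-z})/z$. Then $E_m\epsilon_i^2\le4\int\psi^2p$. For $l\ge1$, $E_m\epsilon_i\epsilon_{i+l}$ is the integral of
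$$e^{-(l-1)z}(e^{-z}-\phi(z))(1-\phi(z))$$
against the spectral measure of $\psi$ for $-\Delta\mathcal L$. Since $e^{-z}\le\phi\le1$, the absolute values of these functions sum over $l$ to at most one. A block of at most $2^l$ consecutive errors therefore has $E_m$-second moment $O(2^l\int\psi^2)$.

At time $2^l\Delta$, the density of $X$ is $O((2^l\Delta)^{-1/2})$. The block starting there thus has norm $O((2^l\Delta)^{1/4}(n\int\psi^2)^{1/2})$. Summing over $l$ and bounding the first step directly proves (A.3).

For (A.4), the martingale $\sum_i\{\Psi_i-\psi(\xi_{i-1})\}$ is controlled by (A.2). Choose $\varphi$ with $\partial\varphi=2\Gamma$, so that $\mathcal L\varphi=n\psi$. The Itô–Tanaka formula gives
$$n\int_0^1\psi(X_t)dt=\varphi(X_1)-\varphi(X_0)-2\int_0^1\Gamma(X_t)dY_t.$$
The right side has second moment $O(\int\Gamma^2)$, by the Cauchy–Schwarz inequality and (A.2). Now apply (A.3). ∎

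Introduce the following notation:
$$\nu_j=n\int_{B_j}p,\qquad\rho_j=\int_{B_j}\frac1p,\qquad\lambda_j(u)=\frac{P_u(\xi_1\in B_j)}{\nu_j},\qquad\ell_j=\sum_{i=1}^n\lambda_j(\xi_{i-1}),$$
$$w_j=nE_m(\nabla G\,\nabla H_j),\qquad U_j=h(V_j-w_j\ell_j),\qquad F=\sum_j\rho_jH_j.$$
By symmetry of $q$, $n\int\lambda_jp=1$.

**LEMMA 3.** *We have $|w_j|\lesssim1/h$ and*
$$\|\ell_0-\ell(0)\|+\|U_j\|\lesssim\sqrt d,\qquad\|\ell_j-\ell_l\|+\|U_j-U_l\|\lesssim|z_j-z_l|^{1/2}.$$
*For every interval $I$ of indices, $\|\sum_{j\in I}\rho_jU_j\|\lesssim d(b|I|)^{1/2}$.*

*Proof.* We have $h|\nabla G|\lesssim|\nabla X|+b$, and $\nabla H_j$ vanishes unless the step crosses $z_j$. Hence
$$E_u(h\nabla G\nabla H_j)^2\le\Delta\chi_j(u),\qquad h|w_j|\lesssim1,\qquad\lambda_j\le d\chi_j.$$
Let $v_j$ and $\Gamma_j$ be the functions of Lemma 2 for the sum $U_j$. Then $v_j\le\Delta\chi_j$. The definition of $w_j$ gives $\Gamma_j(\infty)=0$, so $|\Gamma_j|\le\chi_j$. Thus $\|U_j\|^2\lesssim d$.

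The function $S=b\sum_{j\in I}\chi_j$ satisfies $\sup S\lesssim d$ and $\int S\lesssim db|I|$, and also $\sup S\lesssim b|I|$. For $\sum_{j\in I}\rho_jU_j$ we have $v\lesssim\Delta S^2$ and $|\Gamma|\lesssim S$. This proves the last assertion.

Tanaka's formula and (A.2) give $\|\ell(y)-\ell(0)\|\lesssim|y|^{1/2}$. With (A.3) and the occupation formula, this yields the bound on $\ell_0-\ell(0)$.

Let $\vartheta=z_l-z_j>0$. If $\vartheta\ge d$, the bound on $U_j-U_l$ is already proved. For $\ell_j-\ell_l$ we then have $\sup v+n\int v\lesssim d$ and $\int\Gamma^2\lesssim\vartheta$.

If $\vartheta<d$, Lemma 1 gives $|\lambda_j-\lambda_l|\le\vartheta\chi_j$. For $k=1,2$,
$$E_u|h\nabla G\,\nabla(H_j-H_l)|^k\lesssim d^k\{1_{[z_j,z_l)}(u)+(\vartheta/d)\chi_j(u)\},$$
so $h|w_j-w_l|\lesssim\vartheta/d$. For both differences it follows that $\sup v\lesssim\Delta\le\vartheta$, $n\int v\lesssim\vartheta$, and $|\Gamma|\le(\vartheta/d)\chi_j$. Apply (A.4). ∎

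**LEMMA 4.** *Suppose that $\|y_j-y_l\|\le|z_j-z_l|^{1/2}$ for all $j,l$, and $\|\sum_{j\in I}\epsilon_j\|\le(b|I|)^{1/2}$ for all index intervals $I$. Whatever the dependence among these variables,*
$$\big\|\max_j|y_j-y_0|\big\|\lesssim\sqrt h\log n,\qquad E\Big|\sum_j(y_j-y_0)\epsilon_j\Big|\lesssim h\log n.$$

*Proof.* For $j\ge0$, put $j_k=2^k\lfloor j/2^k\rfloor$ and write $y_j-y_0=\sum_k(y_{j_k}-y_{j_{k+1}})$. There are $O(\log n)$ levels. The difference at level $k$ has norm at most $(2^kb)^{1/2}$, and it is constant on each of $O(J2^{-k})$ blocks of length at most $2^k$. Each level therefore contributes $O(\sqrt h)$ to the first bound and $O(h)$ to the second. Negative indices are treated by reflection. ∎

Let $\Omega_\Lambda=\{2/\Lambda\le\ell(0)\le\Lambda/2\}$. Uniformly in the model,
$$P(\mathcal V\setminus\Omega_\Lambda)\to0\quad\text{as }\Lambda\to\infty. \tag{A.5}$$
To see this, note first that $E\ell(0)\lesssim1$. For $t\le1/2$, Doob's inequality and (A.1) bound the probability of a visit during $[1-t,1]$ by $C\int\min(1,t/u^2)du\lesssim\sqrt t$. After an earlier visit, a time change shows that $\ell(0)$ dominates a Brownian local time at time $t/C$. The latter is below $2/\Lambda$ with probability $O(1/(\Lambda\sqrt t))$. Take $t=1/\Lambda$.

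From now on, constants may depend on $\Lambda$.

**PROPOSITION 1.** *On $\Omega_\Lambda$, outside an event of probability $o(1)$, we have $N_j\asymp\nu$ and $|A_j|\lesssim b/h$ for all $j$. Moreover, $\tilde a-a(0)=O_P(h^\beta+(nh)^{-1/2})$ on $\Omega_\Lambda$. Both statements are uniform in the model.*

*Proof. Step 1: the counts.* By Lemmas 3 and 4, we may suppose that $1/\Lambda\le\ell_j\le\Lambda$ and $|U_j|\le1$ for all $j$. Write $\lambda_{ij}=\lambda_j(\xi_{i-1})$. The martingale $\sum_{i\le k}\{1_{B_j}(\xi_i)-\nu_j\lambda_{ij}\}$ has bounded increments and predictable variance at most $\nu_j\ell_j$. By Freedman's inequality, we may also suppose that it is at most $\nu^{2/3}$ in absolute value for all $j$ and $k$. The cost is a probability $O(ne^{-c\nu^{1/3}})=o(1)$. The first assertion holds on this good event.

*Step 2: the centering.* Reversibility, the martingale property of $Y$, and Tanaka's formula give
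$$E_m(\nabla s\,\nabla H_l)=2E_m[\{s(\xi_1)-s(z_l)\}\nabla H_l]=\int p(u)\int_0^\Delta q_t(u,z_l)\,dt\,du=\Delta. \tag{A.6}$$
Since $dy/p=a\,ds$, we have $\nabla F=\int_{\xi_0}^{\xi_1}1_Da\,ds+O(b)$. Suppose that $B_l$ meets $[-h,h]$ and that the step crosses $z_l$. Then
$$|\nabla F-a(z_l)\nabla s|\lesssim b+|\nabla X|^{1+(\beta\wedge1)}+|\nabla X|1\{|\nabla X|>h/2\}.$$
By (A.1) and (A.6), $nE_m(\nabla F\nabla H_l)=a(z_l)+O(b/d+d^{\beta\wedge1})$. Multiply by $\int_{B_l}K_h$, sum over $l$, and use A2 and A3. This gives
$$\sum_j\rho_jw_j=a(0)+O(h^\beta+\nu d). \tag{A.7}$$

*Step 3: the reciprocal counts.* We have $\tilde a=\sum_j\rho_jV_j\nu_j/(N_j+1)$. For $0\le\tau\le\tau_n=\Lambda\log n$, consider the mean-one martingales
$$\Xi_{j,k}(\tau)=\prod_{i\le k}\frac{1-(\tau/\nu_j)1_{B_j}(\xi_i)}{1-\tau\lambda_{ij}}.$$
On the good event, $|\log\Xi_{j,k}|\le C(\tau_n\nu^{-1/3}+\tau_n^2/\nu)=o(1)$. Stop all these martingales when this bound first fails for some $j$, and call the terminal values $\Xi_j(\tau)$.

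For deterministic $c_j$, the increments of $\sum_jc_j(\Xi_{j,k}-1)$ up to the stopping time are
$$-\tau\{\varphi_i(\xi_i)-E(\varphi_i(\xi_i)\mid\mathcal F_{(i-1)\Delta})\},\qquad\varphi_i=(1+o(1))\sum_j\frac{c_j}{\nu_j}1_{B_j}. \tag{A.8}$$
Here $\varphi_i$ is predictable and the $o(1)$ is uniform. If $|c_j|\lesssim b$, then (A.2) gives
$$\Big\|\sum_{j\in I}c_j(\Xi_j-1)\Big\|\lesssim\tau d(b|I|)^{1/2}. \tag{A.9}$$

On the good event, $\prod_i(1-\tau\lambda_{ij})=e^{-\tau\ell_j}(1+O(\tau^2d))$ and $N_j/\nu_j\ge1/(2\Lambda)$. Therefore
$$\frac{\nu_j}{N_j+1}=\int_0^{\nu_j}\Big(1-\frac\tau{\nu_j}\Big)^{N_j}d\tau=\frac1{\ell_j}+\int_0^{\tau_n}e^{-\tau\ell_j}(\Xi_j-1)\,d\tau+O(d).$$
Substituting $V_j=w_j\ell_j+U_j/h$, we obtain
$$\tilde a=\sum_j\rho_jw_j+\frac1h\sum_j\frac{\rho_jU_j}{\ell_j}+\frac1h\int_0^{\tau_n}\sum_j\rho_j(hw_j\ell_j+U_j)e^{-\tau\ell_j}(\Xi_j-1)\,d\tau+O(d).$$

*Step 4: the random multipliers.* The multipliers here are $1/\ell_j$, $\ell_je^{-\tau\ell_j}$, and $U_je^{-\tau\ell_j}$. Inside them, clip $\ell_j$ to $[1/\Lambda,\Lambda]$ and $U_j$ to $[-1,1]$. This changes nothing on the good event. The multipliers are then Lipschitz in $(\ell_j,U_j)$, the last two with constant $O((1+\tau)e^{-\tau/\Lambda})$.

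By Lemmas 3 and 4 and (A.9), we may replace them by their values at $j=0$, with total error $O_P(d\log n)$. The resulting term with multiplier $U_0e^{-\tau\ell_0}$ is $O_P(\sqrt d\,(nh)^{-1/2})$. By (A.7),
$$\tilde a-a(0)=\frac1{h\ell_0}\sum_j\rho_jU_j+\int_0^{\tau_n}\ell_0e^{-\tau\ell_0}\sum_j\rho_jw_j(\Xi_j-1)\,d\tau+O(h^\beta)+o_P((nh)^{-1/2}). \tag{A.10}$$
The first two terms are $O_P((nh)^{-1/2})$, by Lemma 3 and (A.9). ∎

**PROPOSITION 2.** *Let $0$ be a Lebesgue point of $p$. Put $c_0=a(0)/p(0)$ and*
$$Z_n=c_0\sum_{i=1}^nK_h(\xi_{i-1})\{(W_{i\Delta}-W_{(i-1)\Delta})^2-\Delta\}.$$
*Then $\tilde a-a(0)=Z_n/\ell(0)+O(h^\beta)+o_P((nh)^{-1/2})$ on $\Omega_\Lambda$.*

*Proof.* First let $X_0$ have a density of order at most $1/h$, supported in $[-3h,3h]$. Suppose that $\varphi$ is bounded and has Lebesgue value zero at $0$. By (A.1) and Fubini's theorem,
$$E\int_0^\Delta\varphi(X_t)^2dt=o(\Delta),\qquad E\Big|\int_{\xi_0}^{\xi_1}\varphi\Big|=o(d).$$
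Apply this to the deviations of $1/(\sigma p)$, $s'$, and $1/p$ from their values at $0$. We get
$$\nabla X=\sigma(0)W_\Delta+o_P(d),\qquad h\nabla G=K(\xi_0/h)\nabla X+o_P(d),$$
$$h\nabla G\nabla F=c_0K(\xi_0/h)W_\Delta^2+o_P(\Delta). \tag{A.11}$$
The normalized variables have bounded moments of every order, so these relations also hold in $L^2$.

Let $\Phi$ be the $N(0,a(0))$ distribution function. For each fixed $t\in(-\infty,\infty]$, both of the following quantities tend to zero in absolute mean over $j$:
$$n\int_{-\infty}^{z_j+td}E_u(h\nabla G\nabla H_j)p(u)du-a(0)p(0)K(z_j/h)\Phi(t),\qquad n\int_{-\infty}^{z_j+td}\lambda_jp-\Phi(t).$$
For the first, substitute $u=z_j+t'd$. The integrand is dominated by $\chi(t')$. Now use (A.11) and the identity $E[\sigma(0)Z;\,\sigma(0)Z>|t'|]=a(0)\Phi'(t')$. For the second, reversibility identifies the integral with the $p$-weighted average of $P_y(\xi_1\le z_j+td)$ over $y\in B_j$.

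Taking $t=\infty$ shows that $hw_j-a(0)p(0)K(z_j/h)\to0$ in mean over $j$. The function $\varphi_*=\sum_j\rho_jw_j1_{B_j}/\nu_j$ is $O(1/(nh))$, and therefore
$$\frac1h\int\{nh\varphi_*(y)-c_0K(y/h)\}^2dy\to0. \tag{A.12}$$
The two Gaussian profiles cancel in $\Gamma_j$, so $\Gamma_j(z_j+td)\to0$ in mean over $j$. Since $|\Gamma_j|\le\chi_j$, the function $\Gamma_*=h^{-1}\sum_j\rho_j\Gamma_j$ has $\int|\Gamma_*|=o(d)$ and $\sup|\Gamma_*|\lesssim d/h$. Thus $\int\Gamma_*^2=o(\Delta/h)$.

The summands of $h^{-1}\sum_j\rho_jU_j$ are $\nabla_iG\nabla_iF-E(\varphi_*(\xi_i)\mid\xi_{i-1})$. Subtract the summands of $Z_n$, which are conditionally centered. For the difference, $\sup v\lesssim\Delta^2/h^2$. By (A.11) and (A.12), $\int v=o(\Delta^2/h)$, the region $|u|>3h$ being negligible by (A.1). Lemma 2 gives
$$\Big\|h^{-1}\sum_j\rho_jU_j-Z_n\Big\|=o((nh)^{-1/2}).$$

It remains to treat the integral in (A.10). Use (A.8) with $\varphi_i=(1+o(1))\varphi_*$, and bound each conditional variance by the second moment about $c_0K(\xi_{i-1}/h)/(nh)$. By (A.2), (A.12), and $d/h\to0$,
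$$\Big\|\sum_j\rho_jw_j(\Xi_j-1)\Big\|=\tau\,o((nh)^{-1/2}).$$
The integral is therefore negligible. Finally, $\ell_0\to\ell(0)$ in probability. ∎

We can now complete the proof of Theorem 1. By (A.3) and the Lebesgue point property, the predictable variance of $\sqrt{nh}Z_n$ up to time $t$ converges to $2c_0^2L_t(0)\int K^2$, where $L_t$ is the occupation density at time $t$. The fourth moments of the increments sum to $O(1/(nh))$. The increments are conditionally orthogonal to those of $W$, and to those of every bounded martingale orthogonal to $W$.

These are the hypotheses of the stable martingale limit theorem (Jacod and Shiryaev, 2003, Theorem IX.7.28). Hence, on $\Omega_\Lambda$, $\sqrt{nh}Z_n/\ell(0)$ converges stably to a centered mixed normal variable with variance $2a(0)^2\int K^2/L(0)$.

Since $\Theta_j-1=\int(f_j-1)^2/f_j$, Proposition 1 gives, on the good event,
$$|\hat a-\tilde a|\lesssim\varpi_n. \tag{A.13}$$
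The limit law follows from Proposition 2 and (A.5). Consistency for $L(0)$ follows from (A.3).

Under A1 alone, modify $a$ and $p$ outside a large compact interval so that the global bounds hold. The two path laws agree until the exit from that interval. The probability of starting outside it or leaving it by time 1 can be made arbitrarily small. ∎

### A.2. Proof of Theorem 2

We use the following inequality of Kabanov, Liptser, and Shiryaev (1986). Let two Markov chains have the same initial law, and let $\mathsf H^2(u)$ be the squared Hellinger distance between their transitions from $u$. Their laws $P$ and $Q$ over $n$ steps satisfy
$$\|P-Q\|_{TV}^2\lesssim\sum_{i=1}^nE_P\mathsf H^2(\xi_{i-1}). \tag{A.14}$$

The *label* of an observation is the cell containing it, or its value if it lies in no cell. *Redrawing with $p$* keeps the labels. It replaces each $\xi_i$, $i\ge1$, lying in a cell $B$ by an independent draw with density proportional to $p$ on $B$.

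**LEMMA 5.** (a) *Redrawing in the cells $B_j$ changes the law of the sample by $o(1)$ in total variation.*

(b) *Divide a bounded interval into cells of length $\eta\le n^{-1}\log^{-4}n$. Take two models with the same starting point. Suppose that $p^1=p^2$ off the cells, that $\int_Bp^1=\int_Bp^2$ for each cell $B$, and that $\sup|s^1-s^2|\lesssim\eta$. Then the law of the sample in model 2 is within $o(1)$ of the law obtained by sampling model 1 and redrawing with $p^2$.*

*Both bounds are uniform over models with $M^{-1}\le a,p\le M$.*

*Proof.* (a) Let $\bar q$ be $q_\Delta$ averaged with weight $p$ over the cell of each argument that lies in a cell. The chain with transition density $\bar q(u,v)p(v)$ is invariant under redrawing. By Lemma 1(a), its transitions and the true ones satisfy
$$\mathsf H^2(u)\lesssim nb^2\Big\{1_D(u)+\int_Dg_\Delta(u-v)dv\Big\}.$$
The right side of (A.14) is thus $O(\nu^2h)=o(1)$.

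(b) Let $Q^1,Q^2$ be the two kernels $q$ written in their natural scales. Let $m_i$ be the image of $p^i\,dy$ under $s^i$. The signed measure $m_2-m_1$ has a primitive of size $O(\eta)$. Hence $|\int\varphi\,d(m_2-m_1)|\lesssim\eta\int|\varphi'|$ for decaying $\varphi$. Put
$$I_i(t)=\int Q^1_t(u,y)Q^2_{\Delta-t}(y,v)\,m_i(dy).$$
Then $I_1(0+)=Q^2_\Delta(u,v)$ and $I_2(\Delta-)=Q^1_\Delta(u,v)$. With dots denoting time derivatives, the heat equations and integration by parts give
$$I_1'=\int Q^1_t\dot Q^2_{\Delta-t}\,d(m_2-m_1),\qquad I_2'=\int\dot Q^1_tQ^2_{\Delta-t}\,d(m_2-m_1).$$

Let $\iota=n^{-3}g_\Delta(u-v)$ and $\epsilon_n=\eta\sqrt n\log^3n$. By Lemma 1(b),
$$|I_1'(t)|\lesssim\epsilon_n(t\Delta)^{-1/2}(I_1(t)+\iota),\qquad 0<t\le\Delta/2.$$
The same bound holds for $I_2$ on $[\Delta/2,\Delta)$, with $\Delta-t$ in place of $t$ in the square root. Also $|I_1-I_2|\lesssim\epsilon_n(I_1+\iota)$ at $\Delta/2$. Integration yields
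$$|\log(Q^1_\Delta+\iota)-\log(Q^2_\Delta+\iota)|\lesssim\epsilon_n.$$

Returning to the original coordinates and averaging over cells moves the arguments by $O(\eta)$. By Lemma 1(a),
$$\big(\sqrt{q^2_\Delta}-\sqrt{\bar q^1}\big)^2(u,v)\le(\epsilon_n^2+n^{-3})g_\Delta(u-v).$$
Since $n\epsilon_n^2\to0$, (A.14) places model 2 within $o(1)$ of the chain $\bar q^1p^2$. In the same way, model 1 is within $o(1)$ of the chain $\bar q^1p^1$. Redrawing the latter chain with $p^2$ gives the former. ∎

*The exponents.* Put $\theta=\alpha r$, $E_k=1/\gamma_k$, and $D_k=(1/\beta+r/k)/\theta$. Then
$$E_1=2+\frac1\beta,\qquad E_k=\frac{E_1+(k-1)D_k}k,\qquad E_\infty=\frac{1+1/\beta}\theta.$$
With $\upsilon=1/(r\beta)-\alpha E_1$, we have
$$\alpha(E_k-E_\infty)=k^{-1}(1-\upsilon-k^{-1})-1/r.$$
We need three consequences.

- If $k\ge4$, then $E_k<\max(E_3,E_\infty)$. Indeed, $E_k\ge E_3$ forces $\upsilon\ge5/12$, and then $\alpha(E_k-E_\infty)\le1/12-5\beta/12<0$.
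- If $k\ge r$, then $D_k\le E_\infty$. So $E_k>E_1$ and $E_k\ge E_\infty$ together force $k<r$.
- If $E_3\ge E_2$, then $\upsilon>0$, and hence $\theta<1$. Likewise, $E_\infty>E_1$ implies $\theta<1$.

*Upper bounds.* The bandwidth $h=\delta^{1/\beta}$ satisfies A3, and $(nh)^{-1/2}\le\delta$. By Proposition 1 and (A.5), it suffices to bound $\sum_jA_j(\hat\Theta_j-\Theta_j)$ on the event that $N_j\asymp\nu$ and $|A_j|\lesssim b/h$ for all $j$. This event and the $A_j$ depend only on the labels. By Lemma 5(a), we may condition on the labels and treat the rescaled positions as independent, with density $f_j$ in cell $j$. We show that the conditional bias is $O(\delta)$ and the conditional variance is $O(\delta^2)$.

Drop the cell index, and note that $M^{-2}\le f\le M^2$. Put $u=f-1$ and $u_l=\int e_l(\cdot,t)f(t)dt$, so that $u=\sum_{l\ge0}u_l$. Let $|\cdot|_k$ be the $L^k$ norm for a uniformly chosen cell and a uniform point of $[0,1)$. Put $\omega=n^{-\alpha}h^{-1/r}$. Condition (3) and Jensen's inequality give
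$$|u|_r+|u_0|_r\lesssim\nu^\alpha\omega,\qquad|u_{l+1}|_r+\Big|\sum_{l'>l}u_{l'}\Big|_r\lesssim\omega2^{-\alpha l}\quad(l\ge0). \tag{A.15}$$

Fix $2\le k<r$. The statistic $\mathcal U[e_{l_1},\dots,e_{l_k}]$ has mean $\int\prod_vu_{l_v}$. Split each factor $e_l(t,t_i)$ into its bounded mean and a centered part. The covariance of the centered part at $t$ and $t'$ is $O(\pi_l(t,t')+1)$. The component whose centered factors form a nonempty set $S$ is a degenerate $U$-statistic, with variance at most
$$C\nu^{-|S|}\iint\prod_{v\in S}(\pi_{l_v}+1)\lesssim\nu^{-1}2^{\sum_Sl_v-\max_Sl_v}\le\nu^{-1}2^{(k-1)\bar l-g(\mathbf l)}.$$
For given $\bar l$ and $g$, the number of indices $\mathbf l$ is at most polynomial in $g$. For the indices kept in (5),
$$(k-1)\bar l-g\le(k-1)\zeta_k-g/(2k-1).$$
Summing standard deviations over $\bar l$ and then over $g$ gives $\operatorname{Var}T_k\lesssim\nu^{-1}2^{(k-1)\zeta_k}$. Since $\sum_jA_j^2\lesssim b/h$, the contribution to the total variance is $O(\delta^2)$.

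In the expansion of $\int u^k$, a term whose largest index occurs only once is zero. Every other omitted term has $\bar l>\zeta_k+g/(k-\frac12)$, so that
$$\sum_vl_v=k\bar l-g>k\zeta_k+g/(2k-1).$$
If such a term contains $u_0$, then $k\ge3$ and $g>\zeta_k$. By Hölder's inequality and (A.15), the mean absolute bias of $T_k$ over the cells is at most
$$C(\omega2^{-\alpha\zeta_k})^k\big(1+1_{\{k\ge3\}}\nu^k2^{-c\zeta_k}\big). \tag{A.16}$$

Write $n=\delta^{-E}$. Substitution gives
$$(\omega2^{-\alpha\zeta_k})^k=\delta^{\,1+\alpha k^2(E-E_k)/(k-1)}.$$
In cases (i) and (ii), $E\ge E_k$ for all large $n$. If $\lim E>E_1$, then $\zeta_k\gtrsim\log n$, and the last factor in (A.16) is bounded. Otherwise $E=E_1\ge E_2$. For $k\ge3$ this gives $D_k<D_2\le E_1$, so $E_k<E$, and the power of $\delta$ absorbs $\nu^k$. Thus (A.16) is $O(\delta)$. In case (iii) there are no terms $T_k$, because $r>2$ would imply $D_2>E_\infty=E_1$ and hence $E_2>E_1$.

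It remains to estimate $\int R(u)$, where $R(u)=(-u)^{k_0}/(1+u)$ is the remainder in the expansion of $1/(1+u)$. Put $\bar u=\sum_{l\le\kappa}u_l$. Then $ET_\infty=\int P_\kappa(\bar u)$, and
$$|R(u)-R(\bar u)|\lesssim(|u|+|\bar u|)^{r-1}|u-\bar u|,\qquad|R(\bar u)-P_\kappa(\bar u)|\lesssim|\bar u|^r(1-M^{-2})^\kappa.$$
By (A.15), the mean absolute bias is $O((\nu/n)^\theta h^{-1}e^{-c'\kappa})$ for some $c'>0$. This is $O(\delta)$ provided that
$$\delta^{1+1/\beta}\gtrsim(\nu/n)^\theta e^{-c'\kappa}.$$
The condition holds in cases (i) and (iii). It holds in case (ii) when $c$ is small relative to $c_1$.

If $\kappa=0$, then $T_\infty=0$. Otherwise $|T_\infty|\le\kappa(2^\kappa\nu)^{\kappa+k_0}\le n^{c_1^2}$ for large $n$, and $nh\delta^2$ exceeds a fixed positive power of $n$. For small $c_1$, the variance contribution $\nu n^{2c_1^2}/(nh)$ is therefore $O(\delta^2)$. This proves the upper bounds.

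*The lower bound $n^{-\gamma_1}$.* In all the lower bounds we take $X_0=0$, so that $\mathcal V$ is certain. It suffices to find two mixtures of models whose values of $a(0)$ differ by the claimed order and whose total variation distance is at most $1/2+o(1)$.

Let $f$ be smooth and supported in $[-1,1]$, with $f(0)=1$ and $\int f=0$. Take $h=n^{-1/(2\beta+1)}$ and $\delta=ch^\beta$. Put $\varphi(y)=y+\delta\int_{-\infty}^yf(t/h)dt$. Compare Brownian motion with the model $p=1$, $a=(\varphi')^{-2}$, which satisfies A4 for small $c$.

In that model $\varphi(X)$ has unit diffusion coefficient and a drift of size $O(\delta/h)$ supported in $[-h,h]$. By Girsanov's theorem, removing this drift costs a Kullback–Leibler divergence $O(\delta^2/h)=o(1)$. The transition density of $X$ then becomes $\varphi'(v)$ times the $N(0,\Delta)$ density at $\varphi(v)-\varphi(u)$. Its squared Hellinger distance from the Brownian transition is at most
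$$\delta^2\int g_\Delta(u-v)\,1\{\text{the segment from $u$ to $v$ meets }[-h,h]\}\,dv.$$
The right side of (A.14) is $O(nh\delta^2)=O(c^2)$, which proves the bound.

*A construction for the other lower bounds.* For $k\ge2$ and $0<\varepsilon\le1/4$, let
$$\phi_\pm(t)=\cos2\pi t\pm\cos2\pi(k-1)t,\qquad J_\pm=\int_0^1\frac{dt}{1-\varepsilon\phi_\pm(t)}\le2.$$
Expand $J_+-J_-$ in powers of the two cosines. Every term is nonnegative. The term containing $\cos^{k-1}(2\pi t)\cos(2\pi(k-1)t)$ alone shows that
$$J_+-J_-\ge\varrho:=(\varepsilon/2)^k.$$

Let the shift $\mathsf U$ be uniform on $[0,1]$ if $k\ge3$, and uniform on $\{1/4,3/4\}$ if $k=2$. Then
$$E\prod_{i=1}^N\phi_+(t_i+\mathsf U)=E\prod_{i=1}^N\phi_-(t_i+\mathsf U)\qquad\text{for }N<k. \tag{A.17}$$
For $k=2$ this is immediate. For $k\ge3$, a term that changes sign contains an odd number of factors of frequency $\pm(k-1)$. It survives averaging only if it also contains at least $k-1$ factors of frequency $\pm1$.

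Now let $f$ be smooth and supported in $[-1,1]$, with $0\le f\le1=f(0)$. Put
$$a_-=1,\qquad a_+=1+\delta f(\cdot/h),\qquad\delta\le\min(\varrho/4,ch^\beta).$$
Cover $[-h,h]$ by cells $[j\eta,(j+1)\eta)$, some of which will be *active*. On an active cell put $p_\pm(y)=1-\varepsilon\phi_\pm(y/\eta+\mathsf U_j)$, with independent shifts. Elsewhere put $p_\pm=1$.

Choose the active cells from left to right, keeping a running total that starts at zero. A cell is active exactly when the current total is negative. An active cell adds $\eta\{J_+/a_+(j\eta)-J_-\}$, which lies in $[\eta\varrho/2,2\eta]$. An inactive cell adds $\eta\{1/a_+(j\eta)-1\}$, which lies in $[-\eta\delta,0]$. The total therefore stays $O(\eta)$, and the active cells have combined length $O(\eta+h\delta/\varrho)$.

Normalize all scale functions to vanish at the left end of the cells. Since $a_+$ has bounded variation, the running total differs from $s_+-s_-$ by $O(\eta)$, whatever the shifts. All the scale functions are thus within $O(\eta)$ of one another. In addition, every cell has $p_\pm$-mass $\eta$.

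If $k=2$, then $p_\pm$ is continuous. If $k\ge3$, it has jumps of size $O(\varepsilon)$ at the ends of active cells. Hence, provided that $k=2$ or $\theta\le1$,
$$\int|p_\pm(y+t)-p_\pm(y)|^rdy\lesssim(\eta+h\delta/\varrho)(k\varepsilon)^r(|t|/\eta)^\theta. \tag{A.18}$$

Let $k_n=\lceil2\sqrt{\log n}\rceil$. We shall always have $\eta\le e^{-k_n}/n$. By Lemma 5(b), we may give both mixtures the labels of one fixed model in the family and redraw the positions. Let $N_j$ now denote the counts in the present cells. The Markov property and (A.2) give, with $C$ independent of $l\ge1$,
$$E\sum_j\binom{N_j}{l}\le Cnh(Cn\eta)^{l-1}. \tag{A.19}$$
Taking $l=k_n$ shows that $\max_jN_j<k_n$ with probability tending to one.

*The lower bound in case (ii).* Here $\theta<1$. Choose
$$k=k_n,\qquad\varepsilon=\tfrac14,\qquad\eta=e^{-k}/n,\qquad h^{\beta+1}=9^{-k}\eta^\theta,\qquad\delta=ch^\beta.$$
Then $\varrho=8^{-k}$, and $\delta\le\varrho/4$ for large $n$. The coefficient of $|t|^\theta$ in (A.18) is $O(k^r\{\eta^{1-\theta}+(8/9)^k\})=o(1)$, so A4 holds. By (A.17), the two mixtures coincide given the labels whenever $\max_jN_j<k$. Their distance is therefore $o(1)$, while $\delta\ge n^{-\gamma_\infty}e^{-C\sqrt{\log n}}$.

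*The lower bound in case (i) when $\gamma_*<\gamma_1$.* Choose $k\in\{2,3\}$ with $\gamma_k=\gamma_*$. If $k=3$, then $\theta<1$. Put
$$\delta_n=n^{-\gamma_k},\qquad h=\delta_n^{1/\beta},\qquad\eta=\delta_n^{D_k},\qquad\varepsilon=c\delta_n^{1/k},\qquad\delta=\varrho/4.$$
Thus $\delta$ is a fixed multiple of $\delta_n$. Since $E_k>E_1$, we have $D_k>E_k$, so $n\eta$ is polynomially small. The coefficient in (A.18) is $O(c^r)$, so A4 holds for small $c$.

Given $N$ observations in an active cell, their rescaled positions have joint density $E\prod_i\{1-\varepsilon\phi_\pm(t_i+\mathsf U)\}$. This is at least $(1-2\varepsilon)^N$. Expand the product over subsets of $\{1,\dots,N\}$. Different subsets give orthogonal terms, and by (A.17) those of size less than $k$ agree under the two signs. For $N<k_n$, the squared Hellinger distance is therefore at most
$$4(1-2\varepsilon)^{-N}\sum_{l\ge k}\binom Nl(2\varepsilon)^{2l}\lesssim\binom Nk\varepsilon^{2k}.$$
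The cells are conditionally independent. By (A.19), the expected sum of these bounds is of order at most
$$\varepsilon^{2k}nh(n\eta)^{k-1}=c^{2k}\delta_n^{E_1+(k-1)D_k-kE_k}=c^{2k}.$$
Taking $c$ small completes the proof. ∎

### A.3. Proof of the Corollary

Condition (3) gives $\varpi_n\lesssim(b^\alpha h^{-1/r})^{\min(r,2)}$. This follows from Hölder's inequality if $r\ge2$, and from the boundedness of $p$ if $r<2$. When $\alpha>\alpha_0$ and $h=n^{-1/(2\beta+1)+o(1)}$, the bound is $o((nh)^{-1/2})$. The rate of $\hat a$ then follows from Proposition 1, (A.5), and (A.13).

When $\alpha<\alpha_0$, we have $\gamma_2<\gamma_1$ if $r>2$, and $\gamma_\infty<\gamma_1$ if $r\le2$. Theorem 2 gives the last assertion. ∎
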